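# Asynchronous ADMM with Non-Convex Constraints Tolerates All Link Delays If and Only If Its Proximal Weight Is at Most Its Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Hug and Tonguz proposed a master-free asynchronous ADMM for optimal power flow, with a penalty $\rho$ and a proximal weight $\alpha$. Their analysis requires $\alpha$ to grow quadratically with the delay, yet their experiments favor $\alpha=0$, and they left communication delays open. We determine the admissible range exactly: it is $\alpha\le\rho$. In this range the method tolerates any bounded link delays and any fixed ratios between worker speeds, provided that no message is given too much total weight. For convex problems it converges for every penalty and every start. For non-convex equality and inequality constraints with linearly independent active gradients, it reaches KKT points from a nearly feasible start with a large fixed penalty. We assume neither Lipschitz subgradients nor bounded multipliers. For every ratio $\alpha/\rho>1$, the method fails on a two-worker convex problem with a constant delay, whatever the penalty. If messages may be reused freely, no choice of $\rho$ and $\alpha$ is stable. The results apply to AC optimal power flow for almost all loads and limits.

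## 1. Introduction

A large power grid is operated by regions that keep their own data and exchange boundary values. After the boundary variables are duplicated, tasks such as Optimal Power Flow (OPF) take the form

$$
\text{minimize } f(x)=\sum_{k=1}^K f_k(x_k)\quad\text{subject to}\quad x_k\in\mathcal X_k,\quad A_{k,l}x_k=A_{l,k}x_l\ \ (l\in\mathcal N_k), \tag{1}
$$

where $\mathcal N_k$ is the set of neighbors of region $k$. The sets $\mathcal X_k$ encode the power flow equations and operating limits, and are non-convex.

Regions differ in size and links differ in latency, so it is wasteful to run all workers in lockstep. Guo, Hug and Tonguz [1] therefore proposed an asynchronous version of the Alternating Direction Method of Multipliers (ADMM). Their work leaves three questions.

1. **Does the method converge in the presence of constraints?** Their theorem needs a Lipschitz subgradient for $f_k$ plus the indicator function of $\mathcal X_k$. This fails wherever $\mathcal X_k$ has a nonzero normal vector. They also assume bounded multipliers.
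2. **What is the effect of communication delay?** Their analysis does not model it, and they list it as future work.
3. **How large should $\alpha$ be?** Their condition forces $\alpha>3\rho$ once their delay bound is 3 or more, but their main experiments use $\alpha=0$.

We answer these questions together. The method converges on constrained non-convex problems under all link delays exactly when $\alpha\le\rho$. A large proximal weight, which was introduced to offset asynchrony, destroys convergence when constraints are active. The parameter that must grow at least quadratically with the delay is $\rho$, and only for non-convex problems.

The proof has two ingredients. The first is an energy identity for one local iteration, in which the multiplier increment has coefficient $2(1-\alpha/\rho)$. The second is a comparison of the iterates with a primal point from their past and a dual point from their future. This produces a potential function for workers that share no iteration counter.

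Section 2 reviews related work, and Sections 3 and 4 describe the algorithms. Section 5 states the two theorems, which are proved in Sections 6 and 7. Section 8 treats AC OPF, and Section 9 concludes.

## 2. Related Works

The standard theory of non-convex ADMM needs one smooth, unconstrained block [3, 4]. Sun and Sun [5] explain why this excludes AC OPF and propose a two-level method. Harwood [6] proves local convergence under second-order conditions. A recent preprint [7] establishes bounded iterates and KKT cluster points for fixed-parameter ADMM splittings of nonsmooth non-convex problems. We therefore claim no priority for the synchronous special case of Theorem 1. Our contribution is the asynchronous theorem and its exact threshold.

The asynchronous analyses [8, 9] allow non-convex objectives but not non-convex constraint sets. The effect of communication delay on asynchronous OPF is examined further in [2]. For convex problems, [10] treats random activations and losses, [11] obtains delay-free parameters with inexact limits, and [12] gives a primal-dual method whose dual blocks run at different fixed rates. A divergence example for another primal-dual method with stale multipliers appears in [13].

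We borrow two ideas from control theory. Exchanging wave variables makes a constant delay passive [14], and this has been used for continuous-time convex optimization [15]. Summing subgradient inequalities over pairs of times is the principle behind Zames–Falb multipliers [16]. The step from square-summable increments to convergence is the Łojasiewicz argument of [17].

## 3. Synchronous Distributed ADMM

Stack the boundary values $y_{k,l}=A_{k,l}x_k$ as $y_k=A_kx_k$ and $y=Ax$. Let $\mathcal X=\prod_k\mathcal X_k$ and $\mathcal Z=\{y:y_{k,l}=y_{l,k}\}$. The orthogonal projections onto $\mathcal Z$ and $\mathcal Z^\perp$ are

$$(Py)_{k,l}=\tfrac12(y_{k,l}+y_{l,k}),\qquad Q=I-P.$$

The feasible set is $\mathcal F=\{x\in\mathcal X:QAx=0\}$. Throughout, $\mathcal X$ is compact, $\mathcal F$ is nonempty and $f$ is $C^2$.

We call $(x,\lambda)$ *stationary* if $x\in\mathcal X$ and each $f_k+\langle\lambda_k,A_k\,\cdot\,\rangle$ has nonnegative derivative at $x_k$ along all directions tangent to $\mathcal X_k$. A stationary pair is a *KKT point* if its residue

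$$\Gamma=\|P\lambda\|+\rho\|QAx\|$$

is zero. Synchronous ADMM minimizes $f(x)+\langle\lambda,Ax\rangle+\frac\rho2\|Ax-z\|^2$ over $\mathcal X$, adds $\rho(Ax-z)$ to $\lambda$, and then sets $z=P(Ax+\lambda/\rho)$. The last step makes every worker wait for all of its neighbors.

## 4. Asynchronous Distributed ADMM

We use the updates of [1], with every entry of $z_k$ updated in every local iteration.

**Algorithm 1** (worker $k$, local iteration $i=1,2,\dots$).

$$
\begin{aligned}
x_k^i&\ \text{ solves }\ \min_{x_k\in\mathcal X_k} f_k(x_k)+\langle\lambda_k^{i-1},A_kx_k\rangle+\tfrac\rho2\|A_kx_k-z_k^{i-1}\|^2,\\
\lambda_k^i&=\lambda_k^{i-1}+\rho(A_kx_k^i-z_k^{i-1}),\\
w_{k,l}^i&=A_{k,l}x_k^i+\lambda_{k,l}^i/\rho\qquad\text{(sent to neighbor }l),\\
v_{k,l}^i&=\textstyle\sum_j\pi_{k,l}^{ij}\,w_{l,k}^j\qquad\qquad\text{(read from neighbor }l),\\
z_k^i&=(\rho w_k^i+\rho v_k^i+\alpha z_k^{i-1})/(2\rho+\alpha).
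\end{aligned}\tag{2}
$$

The weights $\pi^{ij}_{k,l}\ge0$, with $\sum_j\pi_{k,l}^{ij}=1$, form the *schedule*. They record which messages are read.

The initial data are $x^0\in\mathcal X$, $\lambda^0$, $z^0$ and the messages $w^j$ with $j\le0$. The start is *$\delta$-warm* if $\|QAx^0\|$, $\|z^0-Ax^0\|$, $\|w^j-Ax^0\|$ and $\|\lambda^0\|/\rho$ are all at most $\delta$. Every feasible point gives a $0$-warm start, however far it is from a solution.

**Assumption 1 (balanced schedule).** There are periods $T_k>0$ and a bound $\omega\ge0$ such that

$$\pi_{k,l}^{ij}=0\ \text{ unless }\ 0\le iT_k-jT_l\le\omega,\qquad\qquad T_k\sum_i\pi_{k,l}^{ij}\le T_l .$$

The first condition bounds the delay. The second says that no message is given more weight than the period of its sender. There are three main examples.

- *Constant delays.* The periods are equal and $v^i_{k,l}=w_{l,k}^{i-m_{k,l}}$, with any integers $m_{k,l}\ge0$. Each worker reads one new message per neighbor in each iteration, so this is the method of [1] without change.
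- *Varying delays.* The periods are equal, the delays are bounded, and each message is read at most once, in any order.
- *Different speeds.* Suppose a local solve takes at most $T_k$ and a message from $l$ to $k$ takes at most $\ell_{k,l}$. Let worker $k$ read the average
$$v_{k,l}^i=\frac1{T_k}\int_{(i-1)T_k}^{iT_k}w_{l,k}^{\lfloor(t-\ell_{k,l})/T_l\rfloor}\,dt .$$
By induction it completes iteration $i$ by real time $iT_k$, however slow the other workers are. If a timing bound is violated, it waits for the missing message, and the iterates are unchanged.

We assign iteration $i$ of worker $k$ the time $iT_k$. We write $x_k(t)=x_k^{\lfloor t/T_k\rfloor}$, and similarly for the other variables.

## 5. Convergence Analysis

**Assumption 2.** Each $x$-update returns a first-order stationary point of its subproblem whose objective value is no larger than that of $x_k^{i-1}$.

This is the solver assumption of [5]. Global minimization is not required.

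**Assumption 3.** The sets $\mathcal X_k$ are defined by finitely many $C^2$ constraints $g_j=0$ and $g_j\le0$. The linear independence constraint qualification (LICQ) holds on $\mathcal F$: if $x\in\mathcal F$, $\zeta\in\mathcal Z^\perp$, $\xi$ is supported on the active constraints, and $A^\top\zeta+\nabla g(x)\xi=0$, then $\zeta=0$ and $\xi=0$.

**Assumption 4.** For some $M\ge1$, the iterates satisfy $\|x_k^i-x_k^{i-1}\|\le M\|A_k(x_k^i-x_k^{i-1})\|$.

This weakens Assumption 2 of [1]. It holds whenever $A_k$ has full column rank, which can always be arranged without communication. To do so, give worker $k$ a *self-link* with $A_{k,k}=\beta I$ and $v_{k,k}^i=w_{k,k}^i$, for any $\beta>0$. For $\alpha=0$ this adds $\frac{\rho\beta^2}2\|x_k-x_k^{i-1}\|^2$ to the subproblem.

Assumption 4 cannot simply be deleted. Suppose one worker minimizes $by$ over $(y,b)\in[-1,1]^2$ and shares only $y$, while its neighbor requires $y=0$. For $\rho\ge1$, every global solution of the subproblem has $|y|\ge1/\rho$.

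**Theorem 1.** *Suppose that $0\le\alpha\le\rho$ and that Assumptions 1 and 2 hold.*

*(a) Under Assumptions 3 and 4 there are $\eta_0,C>0$, depending only on the problem, the periods and $\omega$, with the following property. If $\rho\ge M^3/\eta_0$ and the start is $\delta$-warm with $\delta\le\eta_0/M^2$, then*

$$\sup_t\big(\|\lambda(t)\|+\rho\|QAx(t)\|\big)\le C(M+\rho\delta),\qquad\int_0^\infty\Gamma(t)^2dt\le C(\rho+\rho^2\delta^2).$$

*Moreover $\Gamma(t)\to0$, and every limit point is a KKT point. If $f$ and the $g_j$ are real analytic, then $(x(t),z(t),\lambda(t))$ converges. The rate is then linear if the limit satisfies strict complementarity and the second-order sufficient condition.*

*(b) Suppose instead that $f$ and $\mathcal X$ are convex and a KKT point exists. Then, for every $\rho>0$ and every start, $(Ax(t),z(t),\lambda(t))$ converges and every limit point of $(x(t),\lambda(t))$ is a KKT point.*

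In particular, part (a) gives $\min_{t\le T}\Gamma(t)=O(T^{-1/2})$. The next theorem shows that the range of $\alpha$ is exact and that balance cannot be dropped. All its problems satisfy Assumptions 3 and 4, all subproblems are solved exactly, and all periods equal 1.

**Theorem 2.**

*(a) For every ratio $\alpha/\rho>1$ there are a convex two-worker problem and a constant delay $m$ such that, for every $\rho>0$, $\Gamma(t)\not\to0$ for almost every choice of $z^0$ and the initial messages. For all sufficiently large ratios, one fixed problem with $m=3$ serves.*

*(b) There are one convex problem and one periodic schedule with bounded delays, in which each worker reads the newest message delivered to it, for which the unique KKT point $0$ is unstable for all $\rho>0$ and $\alpha\ge0$. That is, $\|(x,z,\lambda/\rho)\|$ reaches $1$ from starts arbitrarily close to $0$.*

*(c) There is a non-convex two-worker problem on which, with $\alpha=0$ and constant delay $m\ge2$, convergence fails as in (a) whenever $1<\rho\le(2m/\pi)^2$.*

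These examples have constraints, so they lie outside the Lipschitz hypothesis of the theorem in [1]. They show that its parameter rule does not extend to constrained problems.

## 6. Proof of Theorem 1

Set $\gamma=1/\rho$, $u=\gamma\lambda$ and $\mu=2+\alpha/\rho$. Thus $0\le\alpha\le\rho$ means $2\le\mu\le3$. Let $e^i,p^i,r^i$ be the increments of $y,u,z$ in iteration $i$ of a worker. Then (2) gives

$$p^i=y^i-z^{i-1},\qquad w^i=y^i+u^i,\qquad w^i+v^i=2z^{i-1}+\mu r^i, \tag{3}$$

and hence

$$y^i-z^i=p^i-r^i=p^{i+1}-e^{i+1}. \tag{4}$$

By Assumption 2, $(x(t),\lambda(t))$ is stationary once every worker has iterated. Put $\tau=\omega+\max_kT_k$ and

$$D(a,b)=\sum_k\ \sum_{i\ge1:\ a<iT_k\le b}\big(\|e_k^i\|^2+\|p_k^i\|^2+\|r_k^i\|^2\big),\qquad d(t)^2=D(t-\tau,t).$$

Let $D_0(a,b)$ be the same sum without the terms $\|p_k^i\|^2$. The letters $c,C$ denote positive constants that depend only on the problem, the periods and $\omega$. Assumption 4 and the Cauchy–Schwarz inequality give

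$$\|x(t)-x(s)\|^2\le CM^2(1+b-a)D(a,b)\qquad(s,t\in[a,b]). \tag{5}$$

The proof uses four lemmas, whose proofs are in the Appendix. The first collects consequences of LICQ.

**Lemma 1.** *Under Assumption 3 there is $\eta>0$ with the following property. Let $(x,\rho u)$ be stationary, with $\|QAx\|\le\eta$ and $\gamma+\|u\|\le\varepsilon$. Then:*

1. *$\operatorname{dist}(x,\mathcal F)\le C\|QAx\|$.*
2. *There is a Lagrange multiplier $\xi$ with $\gamma\nabla f(x)+A^\top u+\nabla g(x)\xi=0$, and $\|u\|+\|\xi\|\le C(\gamma+\|Pu\|)$.*
3. *$\langle u_k,A_k(x_k-x_k')\rangle\le\gamma f_k(x_k')-\gamma f_k(x_k)+C\varepsilon\|x_k-x_k'\|^2$ for all $k$ and all $x_k'\in\mathcal X_k$.*
4. *If $(x',u')$ is another such pair, then $\|u-u'\|\le C(\|Pu\|+\|Pu'\|+\varepsilon\|x-x'\|)$.*

**Lemma 2.** *For $t\ge\tau$, $\ \|Pu(t)\|+\|Qy(t)\|+\|y(t)-z(t)\|\le Cd(t)$.*

A *reference* is any pair $(\hat y,\hat u)\in\mathcal Z\times\mathcal Z^\perp$. Given one, put

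$$\tilde y=y-\hat y,\quad\tilde z=z-\hat y,\quad\tilde u=u-\hat u,\quad\tilde w=w-\hat y-\hat u,\quad\tilde v=v-\hat y+\hat u,$$

and $E(t)=\|\tilde y(t)\|^2+\|\tilde z(t)\|^2+\|\tilde u(t)\|^2$. For each worker define

$$S=\mu\|\tilde z-\tfrac12\tilde u\|^2+\mu\|\tilde y-\tilde z+\tfrac12\tilde u\|^2+(2-\tfrac\mu2)\|\tilde u\|^2-(4-\mu)\langle\tilde y,\tilde u\rangle. \tag{6}$$

Every local iteration satisfies the identity

$$
\begin{aligned}
\|\tilde v^i\|^2-\|\tilde w^i\|^2={}&S^i-S^{i-1}+\mu\|e^i\|^2+(6-2\mu)\|p^i\|^2+\mu(\mu-2)\|r^i\|^2\\
&-4\langle\tilde y^i,\tilde u^i\rangle+Z^i,\qquad\qquad Z^i=4\langle e^i,\tilde u^{i-1}\rangle-2\mu\langle e^i,\tilde u^i\rangle,
\end{aligned}\tag{7}
$$

which is verified in Appendix C. The coefficients of the three squared increments are nonnegative for $2\le\mu\le3$. Summing (7) over the network gives the next lemma.

**Lemma 3.** *Let $\tau\le a\le b$. Suppose that for some $\chi\ge0$, all $k$ and all $s,t\in[a,b]$,*

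$$\langle u_k(t),y_k(t)-y_k(s)\rangle\le\gamma f_k(x_k(s))-\gamma f_k(x_k(t))+\chi\|x_k(t)-x_k(s)\|^2. \tag{8}$$

*If $\chi>0$, suppose also that Assumption 4 holds. Then for every reference and every $\kappa\in[0,1]$,*

$$
\begin{aligned}
c\big[D_0(a,b)+\kappa D(a,b)+E(b)\big]\le{}&4\int_a^b\langle\tilde u,\tilde y\rangle\,dt+\kappa^2\int_a^b\|\tilde u\|^2dt+C\sum_k\langle\tilde u_k(b),\tilde y_k(b)\rangle_+\\
&+C\big[E(a)+d(a)^2\big]+C\chi M^2(1+b-a)D(a,b).
\end{aligned}\tag{9}
$$

The last lemma replaces the assumption of bounded multipliers.

**Lemma 4.** *Under Assumptions 1–4 there are constants $\Lambda\ge1$ and $\varepsilon_1\in(0,1]$ with the following property. If the start is $\delta$-warm and $\varepsilon:=\Lambda(\gamma M+\delta)$ satisfies $\varepsilon M^2\le\varepsilon_1$, then for all $t\ge0$*

$$N(t):=\|u(t)\|+\|Qy(t)\|+\|y(t)-z(t)\|+d(t)\le C\varepsilon .$$

**Proof of Theorem 1(a).** We have $\varepsilon M^2\le2\Lambda\eta_0$, which is as small as we wish. So Lemma 4 applies and gives the first bound. Lemma 1 applies at all times $t\ge\tau$, and (8) holds with $\chi=C\varepsilon$.

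*Step 1: the potential.* Let $H\ge1$ be a window length, to be chosen below. Define

$$L(s,t)=\gamma f(x(s))+\langle u(t),Qy(s)\rangle,\qquad V(a)=\iint_{a\le s\le t\le a+H}L(s,t)\,ds\,dt .$$

Thus $V$ integrates the Lagrangian over pairs in which the primal point precedes the dual point. It is Lipschitz, and with $b=a+H$,

$$V'(a)=\int_a^b\big[L(t,b)-L(a,t)\big]dt\qquad\text{for almost every }a .$$

For $a\ge\tau$ choose the reference

$$\hat y=Py(a),\qquad\hat u=Qu(b).$$

Then

$$\langle\tilde u(t),\tilde y(t)\rangle=\langle u(t),y(t)-y(a)\rangle+\langle u(t),Qy(a)\rangle-\langle u(b),Qy(t)\rangle .$$

By (8) this is at most $L(a,t)-L(t,b)+C\varepsilon\|x(t)-x(a)\|^2$. Write $C_H$ for constants that may also depend on $H$. Using (5),

$$\int_a^b\langle\tilde u,\tilde y\rangle\,dt\le-V'(a)+C_H\varepsilon M^2D(a,b).$$

*Step 2: the other terms of (9).* Lemma 1(4) and Lemma 2 give, for $t\in[a,b]$,

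$$\|\tilde u(t)\|\le C\big(d(t)+d(b)+\varepsilon\|x(t)-x(b)\|\big).$$

Also $\|\tilde y(a)\|+\|\tilde z(a)\|\le Cd(a)$ and $\int_a^bd^2\,dt\le\tau(d(a)^2+D(a,b))$. Therefore

$$
\begin{aligned}
E(a)&\le C\big(d(a)^2+d(b)^2\big)+C_H\varepsilon M^2D(a,b),\\
\int_a^b\|\tilde u\|^2dt&\le C\big(D(a,b)+d(a)^2+Hd(b)^2\big)+C_H\varepsilon M^2D(a,b).
\end{aligned}
$$

The sum of positive parts in (9) is at most $Cd(b)E(b)^{1/2}$. By Young's inequality it is absorbed by $cE(b)$ at a cost of $Cd(b)^2$. We obtain

$$c\kappa D(a,b)\le-4V'(a)+C\big(d(a)^2+d(b)^2\big)+C\kappa^2Hd(b)^2+(C\kappa^2+C_H\varepsilon M^2)D(a,b). \tag{10}$$

*Step 3: sliding the window.* Integrate (10) over $a\in[s,s']$, where $s\ge\tau$ and $s'\ge s+H$. A given iteration contributes to $d(a)^2$, and to $d(a+H)^2$, for a set of $a$ of length at most $\tau$. It contributes to $D(a,a+H)$ for a set of length at most $H$, and exactly $H$ if its time lies in $(s+H,s']$. Hence

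$$c\kappa H\,D(s+H,s')\le4\big(V(s)-V(s')\big)+\big(C+C\kappa^2H+C_H\varepsilon M^2\big)D(s-\tau,s'+H).$$

Choose first $\kappa$ small, then $H$ large, then $\eta_0$ small, so that the coefficient of the last term is at most $c\kappa H/2$. With $\bar d(s)^2=D(s-\tau,s+H)$ and $c_1=8/(c\kappa H)$, we get

$$D(s+H,s')\le c_1\big(V(s)-V(s')\big)+\bar d(s)^2+\bar d(s')^2. \tag{11}$$

Now $H$ is fixed, and Lemma 4 gives $|V|\le C(\gamma+\varepsilon^2)$ and $\bar d\le C\varepsilon$. So $D(0,\infty)\le C(\gamma+\varepsilon^2)$.

We have $\Gamma(t)\le C\rho\,d(t)$ for $t\ge\tau$ by Lemma 2, and $\Gamma(t)\le C\rho\varepsilon$ for all $t$. Since $M^2\le\rho$ when $\eta_0\le1$, the integral bound follows, and $\Gamma(t)\to0$. The multipliers $\xi(t)$ of Lemma 1(2) are bounded, so every limit point is a KKT point.

*Step 4: analytic data.* In this step constants may depend on the run. By (11) and $\bar d\to0$, the bounded function $V$ has a limit, which we write as $H^2L^\star/2$. The oscillation of $L$ over a window tends to zero, so $L(t,t)\to L^\star$.

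For each set $J$ of constraints, consider the analytic function

$$\mathcal L_J(x,\xi,u)=\gamma f(x)+\sum_{j\in J}\xi_jg_j(x)+\langle u,QAx\rangle .$$

If $J$ is the active set at $x(t)$, its value at $(x(t),\xi(t),u(t))$ is $L(t,t)$. Its gradient there is $(-A^\top Pu,\,0,\,Qy)$, of norm at most $Cd(t)$.

By the Łojasiewicz inequality, on a compact set there is $\vartheta\in[\frac12,1)$ such that $|\mathcal L_J-L^\star|^\vartheta\le C\|\nabla\mathcal L_J\|$ wherever $|\mathcal L_J-L^\star|$ is small enough. There are finitely many $J$, so one $\vartheta$ serves for all. For large $a$ and $a\le s\le t\le a+H$ it follows that

$$|L(s,t)-L^\star|\le|L(s,s)-L^\star|+\|u(t)-u(s)\|\,\|Qy(s)\|\le C\bar d(a)^{1/\vartheta}.$$

Letting $s'\to\infty$ in (11) yields $D(s-\tau,\infty)\le C\bar d(s)^{1/\vartheta}$ for large $s$.

Put $s_n=\tau+n(H+\tau)$ and $R_n=D(s_n-\tau,\infty)$. Then $R_n-R_{n+1}=\bar d(s_n)^2$ and $R_n^\vartheta\le C\bar d(s_n)$ for large $n$. Unless $R_n=0$, in which case the iterates have stopped,

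$$\bar d(s_n)\le C(R_n-R_{n+1})R_n^{-\vartheta}\le C\big(R_n^{1-\vartheta}-R_{n+1}^{1-\vartheta}\big).$$

So the increments of $y,z,u$ are summable, and those of $x$ are summable by Assumption 4. The iterates converge.

Under strict complementarity the active set is eventually constant. Under the second-order sufficient condition and LICQ, the Hessian of $\mathcal L_J$ in $(x,\xi_J,Qu)$ is nonsingular at the limit. Then $\vartheta=\frac12$ is admissible, and $R_n\le C(R_n-R_{n+1})$ gives geometric decay. ∎

**Proof of Theorem 1(b).** By convexity, (8) holds with $\chi=0$. Take as reference $(A\hat x,\gamma\hat\lambda)$ for a KKT point $(\hat x,\hat\lambda)$. Monotonicity of subgradients gives $\langle\tilde u_k,\tilde y_k\rangle\le0$. So (9) with $\kappa=0$ gives

$$D_0(a,b)+E(b)\le C\big(E(a)+d(a)^2\big)\qquad(b\ge a\ge\tau). \tag{12}$$

Thus the iterates are bounded and $e^i,r^i\to0$. By (4), $p^{i+1}-p^i\to0$. For each fixed $n$ this gives $np^i=u^{i+n-1}-u^{i-1}+o(1)$, and since $u$ is bounded, $p^i\to0$.

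Hence $d(t)\to0$, and by Lemma 2 every limit point is a KKT point. Use one such point as the reference in (12), and let $a\to\infty$ along the corresponding subsequence. Then $E(b)\to0$ as $b\to\infty$. ∎

## 7. Proof of Theorem 2

**Proof of (a).** Let $f=0$, $x_1,x_2\in[-1,1]$, $A_{1,2}=t_1$ and $A_{2,1}=t_2$, where $t_1,t_2\in\mathbb R^2$ are unit vectors at an angle $\phi\in(0,\pi/2)$. The task is to find the intersection of two segments. Both directions of the link have delay $m\ge2$. In the variables $(y,u,z)$ the iteration depends on $\rho$ and $\alpha$ only through $\mu$.

*Step 1: the characteristic equation.* Near the origin the iteration is linear, with $y_k$ parallel to $t_k$ and $u_k$ normal to $t_k$. Consider a solution proportional to $q^i$. By (3), $z^{i-1}=y^i-(1-q^{-1})u^i$. So in the tangent and normal basis of each worker, $v=\operatorname{diag}(B_\parallel,-B_\perp)\,w$, where

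$$B_\parallel=1+\mu(q-1),\qquad B_\perp=1+2(1-q^{-1})+\mu(q-1)^2/q .$$

Let $J$ be the reflection with $Jt_1=-t_2$, and seek a solution with $w_2=Jw_1$. Both link equations reduce to $\operatorname{diag}(B_\parallel,-B_\perp)w_1=q^{-m}Jw_1$. In the basis of worker 1, the diagonal of $J$ is $(-\cos\phi,\cos\phi)$. A nonzero solution therefore exists if

$$B_\parallel B_\perp+\cos\phi\,(B_\parallel+B_\perp)q^{-m}+q^{-2m}=0. \tag{13}$$

*Step 2: an unstable root for every $\mu>3$.* At $\phi=0$, the left side of (13) has the factor $B_\perp+q^{-m}$. For $|q|=1$, direct expansion gives

$$|B_\perp(q)|^2=1+(6-2\mu)|q-1|^2+\mu(\mu-2)|q-1|^4 .$$

Since $\mu>3$, there is a root of unity $q_0$ near $1$ with $0<|B_\perp(q_0)|<1$. Put $q=q_0e^{\zeta/m}$ and let $m\to\infty$ through multiples of the order of $q_0$. The factor converges locally uniformly to $B_\perp(q_0)+e^{-\zeta}$, which has a zero with $\operatorname{Re}\zeta>0$. By Hurwitz's theorem, (13) has a root with $|q|>1$ for some large $m$. This root persists for small $\phi>0$.

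*Step 3: a fixed example for large $\mu$.* Take $m=3$ and $\cos\phi=4/5$. Put $\mu=\sigma^{-2}$ and $q=e^{\sigma\zeta}$. Then $\sigma B_\parallel=\zeta+O(\sigma)$ and $B_\perp=1+\zeta^2+2\sigma\zeta+O(\sigma^2)$. Dividing (13) by $B_\parallel$ gives

$$\zeta^2+\tfrac95+\sigma\Big(-\tfrac25\zeta+\frac{9+4\zeta^2}{5\zeta}\Big)+O(\sigma^2)=0 .$$

By the implicit function theorem there is a root $\zeta=\mathrm i\sqrt{9/5}+\frac3{10}\sigma+O(\sigma^2)$. So $|q|>1$ for all $\mu$ above some $\mu_1$.

*Step 4: non-convergence.* Put $s^i=z^{i-1}-u^{i-1}$. Then $y_k^i=\Pi_k(s_k^i)$, $u_k^i=y_k^i-s_k^i$ and $w_k^i=2\Pi_k(s^i_k)-s_k^i$, where $\Pi_k$ projects onto the $k$-th segment. By (3), for $i\ge2$,

$$s_k^{i+1}=G_k(s_k^i,s_k^{i-1})+w_l^{i-m}/\mu,$$

with $G_k$ piecewise affine. So the state $(s^{i-m},\dots,s^i)$ evolves by a piecewise affine map.

Each piece of this map is invertible, because the oldest entry enters only through $2\Pi_l-I$, whose pieces are invertible. The map from $(z^0,w^{1-m},\dots,w^0)$ to $(s^1,\dots,s^{m+1})$ is triangular and also has invertible pieces. Preimages of null sets under these maps are null.

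Suppose $\Gamma\to0$. Then $y\to0$, since the segments meet only at $0$. Eventually each $u_k$ is normal to $t_k$, so $Pu\to0$ forces $u\to0$. The state thus eventually follows the linear iteration and lies in its stable subspace. That subspace is proper by Step 2 or Step 3. Such starts lie in a countable union of null sets. ∎

**Proof of (b).** Take three workers on a path, with $f=0$, $x_1,x_2\in[-1,1]$, $x_3=0$, $A_{2,1}=2$ and $A_{1,2}=A_{2,3}=A_{3,2}=1$. The schedule alternates two phases of $n$ iterations each. Link $(2,3)$ is down in the first phase, and link $(1,2)$ is down in the second. The live link has no delay, and the ends of the other link reread its last messages. While $|x_1|,|x_2|<1$ the bounds can be ignored and the iteration is linear.

Within a phase, the difference between the two copies of $z$ on the live link is multiplied by $1-2/\mu$ in each iteration. When the copies agree, the iteration is two-block ADMM with a proximal term on $z$. It is applied to a convex quadratic program in which each end of the dead link has the cost $\frac\rho2(z_{k,l}-v_{k,l})^2$. Proximal ADMM converges on a solvable convex quadratic program when both constraint matrices are injective [18, Theorem B.1]. Hence each phase has spectral radius below $1$ if its fixed point is unique.

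At a fixed point, $y=z$ and $v=y-u$ at every link end. Also $u_{1,2}=0$ and $2u_{2,1}+u_{2,3}=0$. On the live link the two values of $y$ agree and the two values of $u$ cancel. These equations determine the fixed point uniquely:

- In the first phase, $v_{2,3}=\beta$ gives $u_{2,3}=0$ and $x_2=\beta$, so $w_{1,2}=2\beta$.
- In the second phase, $v_{2,1}=2\beta$ gives $x_2=0$, $u_{2,1}=-2\beta$ and $u_{2,3}=4\beta$, so $w_{3,2}=-4\beta$.

So as $n\to\infty$, the period map converges to a linear map that multiplies $w_{3,2}$ by $-4$, and thus has the eigenvalue $-4$. The convergence is uniform for $\mu\in[2,\mu_1]$, because the phase matrices depend continuously on $\mu$. One value of $n$ therefore gives spectral radius above $1$ on this whole interval.

Finally, place this network beside the example of Step 3, which is unstable for $\mu>\mu_1$. For every $\mu\ge2$, the combined linear iteration is unbounded from some arbitrarily small starts. The true iterates follow it until some $|x_k|=1$. ∎

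**Proof of (c).** Let $f_1=-x_1^2/2$ on $[-1,1]$, let $x_2=0$, and couple by $x_1=x_2$. With $s$ as above and $\alpha=0$, we have $2s_k^{i+1}=s_k^i+w_l^{i-m}$. Here $w_2=-s_2$, and near the origin $w_1=Gs_1$ with $G=(1+\gamma)/(1-\gamma)$. The characteristic equation is $\psi(q)^2=-G$, where $\psi(q)=q^m(2q-1)$.

For each $R\ge1$ there is a unique $\nu\in(0,\frac\pi{2m})$ with $m\nu+\arg(2Re^{\mathrm i\nu}-1)=\pi/2$, and it depends continuously on $R$. At $R=1$,

$$|\psi(e^{\mathrm i\nu})|^2=5-4\cos\nu\le1+2\nu^2\le1+2\gamma<G,$$

while $|\psi(Re^{\mathrm i\nu})|\to\infty$ as $R\to\infty$. So there is a root with $|q|>1$.

Step 4 above now applies. The pieces of $s_1\mapsto w_1$ have the nonzero slopes $G$ and $-1$, and $\Gamma\to0$ forces $x_1\to0$, $u_1=\gamma x_1\to0$ and $u_2\to0$. ∎

## 8. Application: AC OPF Problem

The AC OPF problem of [1] minimizes a quadratic generation cost subject to

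$$s_i^{\rm gen}-s_i^{\rm load}=V_i\sum_jY_{ij}^*V_j^*$$

at each bus, with upper and lower limits on generation and on $|V_i|^2$. We use rectangular coordinates, take the reference voltage to be real, and omit $s_i^{\rm gen}$ at buses without a generator. All functions are then polynomials.

Partition the buses arbitrarily, and assign each constraint to the region of its bus. For each tie line, give each of its two regions a separate copy of the far-end voltage. The regions must agree on $\beta^-(V_i-V_j)$ and $\beta^+(V_i+V_j)$ with $\beta^\pm>0$, as in [1]. Bound the moduli of the copies by a number larger than all voltage limits. This makes $\mathcal X$ compact and is inactive on $\mathcal F$.

**Corollary 1.** *For almost all loads and limits for which the problem is feasible, the following holds for every partition, every balanced schedule and every self-link weight $\beta>0$. There are $\rho_0,\delta_0>0$ such that, under Assumption 2, Algorithm 1 converges to a KKT point from every $\delta_0$-warm start whenever $\rho\ge\rho_0$ and $0\le\alpha\le\rho$. The self-links can be omitted on runs that satisfy Assumption 4, with $\rho_0$ and $\delta_0$ depending on $M$.*

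*Proof.* The loads and limits are the right-hand sides of the constraints. Apply Sard's theorem to the equality constraints together with each subset of the inequality constraints. This shows that for almost all right-hand sides, LICQ holds at every feasible point of the original problem, an observation due to Hauswirth et al. [19].

The coupling equations are equivalent to one equation for each copy, setting it equal to its original. They are linearly independent, and eliminating the copies recovers the original constraints. So Assumption 3 holds. The self-links give Assumption 4, and Theorem 1(a) applies with analytic data. ∎

## 9. Conclusions and Future Works

The asynchronous ADMM of Guo, Hug and Tonguz converges on all balanced schedules exactly when $\alpha\le\rho$. This supports the choices in their large experiments: $\alpha=0$, a large fixed penalty and a warm start. It also suggests one change in implementation, which is to queue or average messages instead of overwriting them.

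Two questions remain open. The non-convex result needs a nearly feasible start, so it does not cover a general flat start. Also, our penalty threshold is not explicit in the delay. Theorem 2(c) shows that it must grow at least quadratically, and we have not proved a matching upper bound.

## Appendix A. Proof of Lemma 1

There are $\eta,c>0$ such that

$$\|A^\top\zeta+\nabla g(x)\xi\|\ge c(\|\zeta\|+\|\xi\|) \tag{14}$$

whenever $x,x'\in\mathcal X$, $\|QAx\|\le\eta$, $\|x-x'\|\le\eta$, $\zeta\in\mathcal Z^\perp$, and $\xi$ is supported on constraints active at $x$ or at $x'$. Otherwise, normalizing $(\zeta,\xi)$ and passing to a limit would contradict LICQ at a point of $\mathcal F$.

(1) By Robinson's theorem [20], near a feasible point where LICQ holds, the distance to $\mathcal F$ is at most a constant times the constraint violation. For small $\eta$, finitely many such neighborhoods cover $\{x\in\mathcal X:\|QAx\|\le\eta\}$.

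(2) By (14), the active gradients at $x$ are independent, so stationarity yields a multiplier $\xi$. Apply (14) to

$$A^\top Qu+\nabla g(x)\xi=-\gamma\nabla f(x)-A^\top Pu. \tag{15}$$

(3) Let $g_{(k)}$ and $\xi_{(k)}$ be the constraints and multipliers of region $k$. The function $\gamma f_k+\langle u_k,A_k\,\cdot\,\rangle+\langle\xi_{(k)},g_{(k)}\rangle$ has zero gradient at $x_k$. By (2), its Hessian is at most $C\varepsilon$ in norm on the convex hull of $\mathcal X_k$. Its last term vanishes at $x_k$ and is nonpositive at $x_k'$. Taylor's theorem gives the claim.

(4) If $\|x-x'\|>\eta$, use $\|u-u'\|\le2\varepsilon$. Otherwise subtract the two instances of (15):

$$A^\top Q(u-u')+\nabla g(x)(\xi-\xi')=-A^\top P(u-u')-\gamma\big(\nabla f(x)-\nabla f(x')\big)-\big(\nabla g(x)-\nabla g(x')\big)\xi' .$$

Now apply (14) and $\|\xi'\|\le C\varepsilon$. ∎

## Appendix B. Proof of Lemma 2

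Let $i=\lfloor t/T_k\rfloor\ge1$. This iteration is counted in $d(t)$, so (4) bounds $y_k(t)-z_k(t)$.

Every message read in it has $t-\tau<jT_l\le t$. Such a message differs from $y_{l,k}(t)+u_{l,k}(t)$ by a bounded number of increments, all counted in $d(t)$. By (3), $w^i+v^i=2y^i-2p^i+\mu r^i$. Hence, at time $t$,

$$y_{k,l}+u_{k,l}+y_{l,k}+u_{l,k}=2y_{k,l}+O(d(t)).$$

That is, $\|Pu-Qy\|\le Cd(t)$. The vectors $Pu$ and $Qy$ are orthogonal, so both are bounded as claimed. ∎

## Appendix C. Proof of Lemma 3

*The identity.* The relations (3) also hold for the shifted variables, so we drop the tildes while checking (7). Write $(y,u,z)$ and $(y',u',z')$ for the values before and after the iteration. Expanding (6) gives

$$S=\mu\|z\|^2+\mu\|y-z\|^2+2\|u\|^2+2\mu\langle y-z,u\rangle-4\langle y,u\rangle .$$

Substituting $y-z=p-e$, $y'-z'=p-r$ and $u=u'-p$ gives

$$S'-S=2\mu\langle z-u'-p,r\rangle+2\mu\|r\|^2-\mu\|e\|^2+(2\mu-2)\|p\|^2+4\langle u'-y',p\rangle-Z .$$

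On the other hand, $v+w=2z+\mu r$, $v-w=\mu r-2(u'+p)$ and $z=y'-p$. Therefore

$$\|v\|^2-\|w\|^2=2\mu\langle z-u'-p,r\rangle+\mu^2\|r\|^2+4\|p\|^2+4\langle u'-y',p\rangle-4\langle y',u'\rangle .$$

Subtracting the two displays proves (7).

Now multiply (7) by $T_k$, and sum over all workers and all iterations with times in $(a,b]$. We estimate the terms in turn.

*The messages.* Since $\hat y\in\mathcal Z$ and $\hat u\in\mathcal Z^\perp$, we have $\tilde v^i_{k,l}=\sum_j\pi^{ij}_{k,l}\tilde w^j_{l,k}$. Jensen's inequality and Assumption 1 give

$$\sum_{a<iT_k\le b}T_k\|\tilde v^i_{k,l}\|^2\le\sum_{a-\omega<jT_l\le b}T_l\|\tilde w^j_{l,k}\|^2 .$$

The messages with times in $(a,b]$ cancel. The others are within $Cd(a)$ of $\tilde y_{l,k}(a)+\tilde u_{l,k}(a)$. So the summed left side of (7) is at most $C(E(a)+d(a)^2)$.

*The terms $S$.* They telescope. By (6) and $2\le\mu\le3$,

$$\sum_kT_k\big(S_k(b)-S_k(a)\big)\ge cE(b)-C\sum_k\langle\tilde u_k(b),\tilde y_k(b)\rangle_+-CE(a).$$

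*The inner products.* For the step function $h_k=\langle\tilde u_k,\tilde y_k\rangle$,

$$\sum_{a<iT_k\le b}T_kh_k^i=\int_a^bh_k\,dt+\theta_1h_k(b)-\theta_0h_k(a)$$

with $\theta_0,\theta_1\in(0,T_k]$. The two end terms total at most $Ch_k(b)_++CE(a)$.

*The terms $Z$.* Fix $k$ and put $\varphi(t)=\gamma f_k(x_k(t))+\langle\hat u_k,y_k(t)\rangle$. Then (8) reads

$$\langle\tilde u_k(t),y_k(t)-y_k(s)\rangle\le\varphi(s)-\varphi(t)+\chi\|x_k(t)-x_k(s)\|^2 .$$

Applying this in both orders to consecutive iterates gives

$$Z^i\ge(2\mu-4)(\varphi^i-\varphi^{i-1})-10\chi M^2\|e^i\|^2 .$$

This telescopes, and $2\mu-4\ge0$. One more application, with $t=a$ and $s=b$, gives

$$\varphi(b)-\varphi(a)\ge-\langle\tilde u_k(a),\tilde y_k(b)-\tilde y_k(a)\rangle-\chi\|x_k(b)-x_k(a)\|^2 .$$

By Young's inequality, the inner product costs a small multiple of $E(b)$ plus $CE(a)$. The last term is bounded by (5).

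Let $W$ be the sum of $\mu\|e\|^2+(6-2\mu)\|p\|^2+\mu(\mu-2)\|r\|^2$ over the window. We have shown that $c(W+E(b))$ is at most the right side of (9) with $\kappa=0$. It remains to prove

$$D_0(a,b)+\kappa D(a,b)\le C\Big(W+E(a)+E(b)+\kappa^2\int_a^b\|\tilde u\|^2dt\Big), \tag{16}$$

since adding a small multiple of (16) then gives (9).

If $\mu\le5/2$, then $W$ controls $e$ and $p$. By (4), $r^i=p^i-p^{i+1}+e^{i+1}$. For a worker's last iteration in the window we use instead $r^i=p^i-(\tilde y_k(b)-\tilde z_k(b))$. So $D(a,b)\le C(W+E(b))$.

If $\mu\ge5/2$, then $D_0(a,b)\le W$. By (4),

$$\|p^i\|^2=\langle y^i-z^i,\tilde u^i\rangle-\langle y^{i-1}-z^{i-1},\tilde u^{i-1}\rangle+\langle r^i,\tilde u^i\rangle-\langle e^i,\tilde u^{i-1}\rangle .$$

Sum over the window and multiply by $\kappa$. The first two terms telescope to at most $C(E(a)+E(b))$. Young's inequality on the last two terms gives (16). ∎

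## Appendix D. Proof of Lemma 4

Call $t>0$ an *event* if it is the time of some iteration. Between events, $N$ does not increase.

*Step 1: one event.* We claim that at every event

$$N(t)\le C_0\big(N(t^-)+\gamma M+\delta\big). \tag{17}$$

For a worker that iterates at $t$, put $h=u^{i-1}+y^{i-1}-z^{i-1}$, so that $u^i=h+e^i$. Assumptions 2 and 4 and the Lipschitz continuity of $f_k$ on $\mathcal X_k$ give

$$\tfrac12\|u^i\|^2-\tfrac12\|h\|^2\le C\gamma M\|e^i\|\le C\gamma M\big(\|u^i\|+\|h\|\big).$$

So $\|u^i\|\le\|h\|+C\gamma M$. Hence $u^i$, $e^i$, $p^i$ and $Qy(t)$ obey a bound of the form (17).

Each message read at $t$ is within such a bound of $y_{l,k}(t)+u_{l,k}(t)$. For the initial messages, which are read only when $t\le\omega$, this uses the warm start. By (3), $\mu r^i$ then equals $2(Pu-Qy)_k(t)+2p^i$ up to an error of the same size. Together with (4), this proves (17).

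Since $N(0)\le3\delta$, we conclude that $N\le C(\gamma M+\delta)$ on $[0,\tau]$.

*Step 2: one window.* By Lemma 1(2) and Lemma 2, there is $C_1\ge1$ such that

$$N(t)\le C_1(d(t)+\gamma)\qquad\text{if }t\ge\tau\text{ and }\|Qy(t)\|\le\eta. \tag{18}$$

Let $C_2\ge1$ and an integer $n\ge1$ be chosen below. Write $C'$ for constants that may depend on these two numbers, but not on $\Lambda$ or $\varepsilon_1$. Call $a\ge\tau$ *good* if $d(a)\le\varepsilon$ and $N\le C_2\varepsilon$ on $[0,a]$.

Let $a$ be good, let $b\in(a,a+n\tau]$ be an event, and suppose that $N\le C_2\varepsilon$ on $[0,b)$. By (17), $N\le C'\varepsilon$ on $[a,b]$. For small $\varepsilon_1$, Lemma 1 therefore applies on $[a,b]$. Moreover (8) holds with $\chi=C'\varepsilon$, and $D(a,b)\le C'\varepsilon^2$.

Let $\hat x\in\mathcal F$ be nearest to $x(a)$, and use the reference $(A\hat x,0)$. By (18), $N(a)\le2C_1\varepsilon$. So Lemma 1(1) gives $\|x(a)-\hat x\|\le C\varepsilon$ and $E(a)\le C\varepsilon^2$. By (5), $\|x(t)-\hat x\|\le C'M\varepsilon$ on $[a,b]$. Then Lemma 1(3) gives

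$$\langle\tilde u_k(t),\tilde y_k(t)\rangle\le C'(\gamma M\varepsilon+M^2\varepsilon^3)\le C'(\Lambda^{-1}+\varepsilon_1)\varepsilon^2 .$$

By (18), also $\int_a^b\|u\|^2dt\le C(D(a,b)+\varepsilon^2)+C'\Lambda^{-1}\varepsilon^2$. Hence (9) yields

$$c\kappa D(a,b)\le C\kappa^2D(a,b)+C\varepsilon^2+C'(\Lambda^{-1}+\varepsilon_1)\varepsilon^2 .$$

Fix $\kappa\in(0,1]$ with $C\kappa\le c/2$. If $C'(\Lambda^{-1}+\varepsilon_1)\le1$, then

$$D(a,b)\le C_3\varepsilon^2, \tag{19}$$

where $C_3$ does not depend on $C_2$ or $n$.

*Step 3: closing the induction.* Choose $C_2=C_1(1+\sqrt{1+C_3})$ and $n\ge C_3$. Then choose $\Lambda$ large and $\varepsilon_1$ small, so that Step 2 applies and, by Step 1, the time $\tau$ is good.

In Step 2 we have $d(b)^2\le d(a)^2+D(a,b)\le(1+C_3)\varepsilon^2$. So $N(b)\le C_2\varepsilon$ by (18). Induction over the events shows that $N\le C_2\varepsilon$ on $[0,a+n\tau]$, and that (19) holds with $b=a+n\tau$.

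Finally, $\sum_{j=1}^nd(a+j\tau)^2=D(a,a+n\tau)\le n\varepsilon^2$, so one of the times $a+j\tau$ is good. The good times are therefore unbounded, which proves the lemma. ∎
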